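\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\tU}{\tilde U}
\newcommand{\tth}{t_{\mathrm{th}}}
\newcommand{\tn}{t_{\mathrm{noise}}}

\title{\bf Escaping Saddle Points with Successive Convex Approximation:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Successive convex approximation minimizes a non-convex function through a
sequence of strongly convex surrogates. Bedi, Rajawat and Aggarwal stated that a
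perturbed version finds an $\epsilon$ second order stationary point in
$\mathcal O(\epsilon^{-2})$ iterations, up to the fourth power of a logarithm.
We show that this is false under their assumptions, already in the plane. We then
give a short, self-contained proof of the stated rate, for their algorithm and
parameters, when the surrogate has a bounded and Lipschitz Hessian. Lipschitz
continuity cannot be weakened to H\"older continuity of any exponent below one.
The same proof gives the rate under the original assumptions alone if the
algorithm is safeguarded by gradient steps.
\end{abstract}

\section{Introduction}

Many problems in learning and signal processing call for minimizing a smooth
non-convex function of many variables. A small gradient is a weak guarantee for
such problems, since it does not exclude a saddle point. Jin et
al.~\cite{jin17} showed that occasional random perturbations let gradient descent
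exclude strong negative curvature too, at a polylogarithmic extra cost.

Successive convex approximation (SCA) replaces the gradient step by a move towards
the minimizer of a convex model, which can retain some of the structure of the
objective~\cite{scutari}. Bedi, Rajawat and Aggarwal~\cite{bedi} introduced a
perturbed version, P-SCA. Their Theorem~1 asserts the guarantee of~\cite{jin17} for
every strongly convex surrogate whose gradient matches that of the objective at
the current point.

That assertion cannot be proved as printed, because it is false
(Proposition~\ref{prop:counter}). Either the hypotheses or the algorithm must
change, and we obtain the claimed rate in both ways. Theorem~\ref{thm:main} keeps
the algorithm and the full range of accuracies, and adds a smoothness assumption on
the surrogate. Corollary~\ref{cor:safe} keeps the assumptions and adds a safeguard
to the algorithm. Both bounds also count the final waiting period of the algorithm,
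which matters only when the initial gap is tiny.

Two observations keep the proof short. First, an SCA step is exactly a
preconditioned gradient step, so there is no gradient error to carry through the
estimates. Second, near a saddle point the difference of two trajectories is a
product of almost equal matrices applied to the initial difference. Multiplying out
this product gives the required exponential growth in one inequality.

\section{Related Work}

The idea of comparing two trajectories, to show that the starting points which fail
to escape form a thin set, is due to~\cite{jin17}. The proof there, which~\cite{bedi}
follows, uses two splittings into eigenspaces of the Hessian and an induction for
each. The simplest earlier proof we know is that of Jin et
al.~\cite[Section~5]{jin21}, which treats gradient descent only. It confines the
trajectories by the ``improve or localize'' inequality (see also~\cite{jin18}). It
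then writes their difference as a leading term plus a sum of propagated errors, and
proves by induction that the sum stays dominated by the leading term. We take the
outline and the localization step from these papers. The decomposition and its
induction are replaced by the standard product bound~\eqref{eq:product}, and the
formula for the volume of a ball is replaced by an inscribed double cone.

Zhang, Fattahi and Zhang~\cite[Section~7]{zhang} proved that perturbed gradient
descent in a well-conditioned Lipschitz metric escapes saddle points efficiently.
This is the closest earlier result to our Lemma~\ref{lem:escape}, and the
sufficiency of those conditions on a metric is their finding. Our
Lemma~\ref{lem:metric} shows that smooth surrogates, quadratic or not, generate such
a metric. We do not invoke their theorem. In our proof the varying metric costs one
identity, \eqref{eq:split}, and one change of norm.

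Davis, D\'iaz and Drusvyatskiy~\cite{ddd} analyze perturbed descent with inexact
gradients, requiring errors that are polynomially small in the dimension and the
accuracy. A nonsmooth objective on which the proximal point method is attracted to a
saddle from a set of positive measure appears in~\cite[Appendix~B]{dd}. Our
counterexample is of a similar kind, but its objective is smooth and the attraction
comes from the surrogate. Finally, \cite{bedi} has a later journal
version~\cite{bedi22}, whose full text we have not examined. Our comments concern the
2019 version only.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and
$\Ball_z(r)$ for the closed ball of radius $r$ about $z$. Let $U:\R^d\to\R$ have an
$L_2$-Lipschitz Hessian. For $\epsilon>0$ put $\gamma:=\sqrt{L_2\epsilon}$.

\begin{definition}
A point $x$ is an \emph{$\epsilon$ second order stationary point}
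($\epsilon$-SOSP) if $\norm{\nabla U(x)}\le\epsilon$ and
$\lambda_{\min}(\nabla^2U(x))\ge-\gamma$.
\end{definition}

\section{Problem Formulation}

The task is to find an $\epsilon$-SOSP of a function $U$ with
$U^\star:=\inf U>-\infty$, given a point $x_0$ and a positive number
$\Delta\ge U(x_0)-U^\star$. For each $y$ we have a strongly convex surrogate
$\tU(\cdot\,;y)$. One SCA step is the map
\[
\Phi(y):=y+\eta\,(\hat x(y)-y),\qquad \hat x(y):=\arg\min_x\tU(x;y).
\]
We take $\hat x$ to be Borel measurable, so that probabilities are defined.
Algorithm~\ref{alg} is P-SCA as in~\cite{bedi}. We abbreviate its thresholds
$g_{\mathrm{th}},f_{\mathrm{th}}$ to $g,f$ and round $\tth$ up to an integer. A
misplaced parenthesis in the definition of $\chi$ is read as in~\cite{jin17}.

\begin{algorithm}[ht]
\caption{P-SCA, with inputs $x_0,\Delta,\epsilon,\delta,c$ and $s\in(0,1)$}\label{alg}
\begin{algorithmic}[1]
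\State Put $\sigma=1-s$, \
$\chi=3\max\{\log\frac{dL_1\Delta}{c\epsilon^2\delta},4\}$, \
$\eta=\frac c{L_1}$, \ $g=\frac{\epsilon\sqrt c}{\chi^2}$, \ $r=\frac g{L_1}$,
\Statex $f=\frac c{\chi^3}\sqrt{\epsilon^3/L_2}$, \
$\tth=\big\lceil\frac{\sigma\chi L_1}{c^2\gamma}\big\rceil$, \ $\tn=-\tth-1$
\For{$t=0,1,2,\dots$}
\If{$\norm{\nabla U(x_t)}\le g$ and $t-\tn>\tth$}
\State $z\gets x_t$, \ $\tn\gets t$, \ and redraw $x_t$ uniformly from $\Ball_z(r)$
\EndIf
\If{$t-\tn=\tth$ and $U(x_t)>U(z)-\sigma f$}
\State \Return $z$
\EndIf
\State $x_{t+1}\gets\Phi(x_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

We call the iterations $\tn,\dots,\tn+\tth$ a \emph{round}, and the point $z$ its
\emph{anchor}. The parameters satisfy
\begin{equation}\label{eq:par}
\chi\ge12,\qquad f=\frac{c\epsilon^2}{\chi^3\gamma}=\frac{\chi g^2}{\gamma},\qquad
L_2g=\frac{\sqrt c\,\gamma^2}{\chi^2},\qquad
\tth=\Big\lceil\frac{\sigma\chi}{c\eta\gamma}\Big\rceil .
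\end{equation}

\section{Convergence analysis}

We list the assumptions and explain why the last one is needed. We then state the
theorem and derive it from three lemmas.

\subsection{Required assumptions}

The first three assumptions are those of~\cite{bedi}. Derivatives of $\tU$ are always
taken in its first argument.

\begin{assumption}\label{a1}
$U$ is $L_0$-Lipschitz and $\nabla U$ is $L_1$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
Each $\tU(\cdot\,;y)$ is continuously differentiable and $C$-strongly convex, where
$C>0$, and $\nabla\tU(y;y)=\nabla U(y)$.
\end{assumption}

\begin{assumption}\label{a3}
$\nabla^2U$ is $L_2$-Lipschitz.
\end{assumption}

Theorem~1 of~\cite{bedi} claims that these imply the existence of $c_{\max}$ such
that, for all $c\le c_{\max}$, $\delta>0$ and $\epsilon\le L_1^2/L_2$, P-SCA returns
an $\epsilon$-SOSP with probability $1-\delta$ within
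\begin{equation}\label{eq:claimed}
\mathcal O\Big(\frac{L_1\Delta}{\epsilon^2}
\log^4\frac{dL_1\Delta}{\epsilon^2\delta}\Big)
\end{equation}
iterations. The following examples are constructed in Appendix~\ref{app:counter}.

\begin{prop}\label{prop:counter}
For each integer $n\ge1$ there are a function $U$ on $\R^2$ and a quadratic
surrogate, satisfying Assumptions~\ref{a1}--\ref{a3} and
$\frac23I\preceq\nabla^2\tU\preceq2I$, with the following property. If $x_0=0$,
$\epsilon<\min\{1,1/L_2\}$ and $c<1/n$, then for all $s,\delta,\Delta$, P-SCA returns
a point that is not an $\epsilon$-SOSP with probability at least
\[
\frac{r^{n-1}}{\pi\,2^n(n+1)^2}.
\]
For $n\ge2$, the Hessian $\nabla^2\tU(x;y)$ is H\"older continuous in $(x,y)$ with
exponent $1-1/n$.
\end{prop}

For $n=1$ the failure probability is at least $1/(8\pi)$, however small $c$ and
$\delta$ are. This refutes the claim. A step that fails in~\cite{bedi} is in the
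proof of Lemma~5, where two trajectories are assigned the same gradient error, which
then cancels from their difference. The error depends on the iterate, and
Assumption~\ref{a2} gives no control over this dependence. We supply that control as
follows.

\begin{assumption}\label{a4}
Each $\tU(\cdot\,;y)$ is twice differentiable, and for all $x,y,x',y'$,
\[
\nabla^2\tU(x;y)\preceq MI,\qquad
\big\|\nabla^2\tU(x;y)-\nabla^2\tU(x';y')\big\|
\le K\max\{\norm{x-x'},\norm{y-y'}\}.
\]
\end{assumption}

This holds for the linearization of $U$ plus a proximal term, and for the Newton model
with Hessian $\nabla^2U(y)+2L_1I$. It also holds if one keeps a convex summand of $U$
with bounded Lipschitz Hessian, linearizes the rest, and adds a proximal term.

No H\"older exponent below one would suffice in Assumption~\ref{a4}. Indeed, let
$\delta\to0$ in Proposition~\ref{prop:counter} with everything else fixed. Then $r$
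has order $\log^{-2}(1/\delta)$, so the failure probability eventually exceeds
$\delta$.

\subsection{Main results}

Define
\begin{equation}\label{eq:const}
m:=\max\Big\{M,\frac1C\Big\},\quad
\Lambda:=\frac K{C^2}\Big(1+\frac{L_1}C+\frac{KL_0}{C^2}\Big),\quad
k:=m+\frac{3\Lambda L_1}{L_2},\quad
c_{\max}:=\frac{\sigma}{(100\,m^3k)^2}.
\end{equation}
Then $k\ge m\ge1$, and none of these constants involves $d$, $\epsilon$, $\delta$ or
$\Delta$.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold. Let $0<\delta<1$,
$0<\epsilon\le L_1^2/L_2$ and $0<c\le c_{\max}$. Then P-SCA always stops within
\begin{equation}\label{eq:bound}
\frac{2\chi^4}{c^3}\cdot\frac{L_1(\Delta+f)}{\epsilon^2}
\end{equation}
iterations, and its output is an $\epsilon$-SOSP with probability at least
$1-\delta$.
\end{thm}

If $c$ is treated as a constant, as in~\cite{bedi,jin17}, and the logarithm is read as
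at least one, then \eqref{eq:bound} is \eqref{eq:claimed} whenever $\Delta\ge f$. The
term $f$ pays for the last round. Some such term is unavoidable, since the algorithm
never stops before time $\tth$, whereas \eqref{eq:claimed} tends to zero with $\Delta$.

The hypotheses of the theorem are in force in the three lemmas. In particular
$\gamma\le L_1$ and $\eta\gamma\le c\le\sigma/(3m)$. The first lemma identifies the
SCA step.

\begin{lemma}\label{lem:metric}
We have $\Phi(y)=y-\eta A(y)\nabla U(y)$, where $A(y)$ is symmetric,
$m^{-1}I\preceq A(y)\preceq mI$, and $A$ is $\Lambda$-Lipschitz.
\end{lemma}

\begin{proof}
Let $B(y,h):=\int_0^1\nabla^2\tU(y-\theta h;y)\,d\theta$. Then
$CI\preceq B\preceq MI$, and
\[
\nabla\tU(y-h;y)=\nabla U(y)-B(y,h)h,\qquad
\norm{B(x,h)-B(y,h')}\le K(\norm{x-y}+\norm{h-h'}).
\]
The gradient on the left vanishes at $h=p_y:=y-\hat x(y)$. Hence $p_y=A(y)\nabla U(y)$
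with $A(y):=B(y,p_y)^{-1}$, and $\norm{p_y}\le L_0/C$. Since $\tU(\cdot\,;x)$ is
$C$-strongly convex with minimizer $x-p_x$,
\begin{align*}
C\norm{p_x-p_y}\le\big\|\nabla\tU(x-p_y;x)\big\|
&=\norm{\nabla U(x)-\nabla U(y)+\big(B(y,p_y)-B(x,p_y)\big)p_y}\\
&\le(L_1+KL_0/C)\norm{x-y}.
\end{align*}
Thus $y\mapsto B(y,p_y)$ is $C^2\Lambda$-Lipschitz. The identity
$P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ finishes the proof.
\end{proof}

The second lemma is the usual descent estimate.

\begin{lemma}\label{lem:descent}
For every $x$,
\[
U(x)-U(\Phi(x))\ge\frac1{2m}
\max\Big\{\eta\norm{\nabla U(x)}^2,\ \frac1\eta\norm{\Phi(x)-x}^2\Big\}.
\]
\end{lemma}

\begin{proof}
Put $q=\nabla U(x)^\top A(x)\nabla U(x)$. Both $\norm{\nabla U(x)}^2$ and
$\norm{A(x)\nabla U(x)}^2$ are at most $mq$. Since $\nabla U$ is $L_1$-Lipschitz, the
decrease is at least $\eta q-\frac12L_1\eta^2mq\ge\frac12\eta q$.
\end{proof}

The third lemma says that a round anchored near a saddle point rarely returns. It is
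proved in Appendix~\ref{app:escape}.

\begin{lemma}\label{lem:escape}
Suppose that $\norm{\nabla U(z)}\le g$ and $\lambda_{\min}(\nabla^2U(z))\le-\gamma$.
Then the set $S:=\{x\in\Ball_z(r):U(\Phi^{\tth}(x))>U(z)-f\}$ satisfies
\[
\frac{\operatorname{vol}S}{\operatorname{vol}\Ball_z(r)}
\le 8m^2\,\frac{dL_1}{\gamma}\,\chi e^{-\chi}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Running time.} Put $\alpha:=c\eta g^2/2=c^3\epsilon^2/(2L_1\chi^4)$. Outside the
rounds the gradient has norm greater than $g$, so by Lemma~\ref{lem:descent} each
iteration there lowers $U$ by at least $\alpha$. A round that does not return lowers
$U$ by at least $\sigma f$ from its value at the anchor. By~\eqref{eq:par}, every round
has length
\[
\tth+1\le\frac{2\sigma\chi}{c\eta\gamma}=\frac{\sigma f}\alpha .
\]
So at most $\Delta/\alpha$ iterations precede a round that returns, and that round adds
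at most $f/\alpha$. This is~\eqref{eq:bound}.

\emph{Correctness.} Every anchor has gradient norm at most $g\le\epsilon$. Call an
anchor $z$ \emph{bad} if $\lambda_{\min}(\nabla^2U(z))<-\gamma$. Move from a bad anchor
a distance $\gamma/L_2$ along a corresponding eigenvector, with the sign that makes the
linear term nonpositive. Taylor's formula gives
\[
U(z)-U^\star\ge\frac{\gamma^3}{2L_2^2}-\frac{\gamma^3}{6L_2^2}
=\frac{\epsilon^2}{3\gamma}\ge\sigma f .
\]
The $j$th anchor has value at most $U(x_0)-(j-1)\sigma f$. It can therefore be bad only
if $j\le\Delta/(\sigma f)$ and $\Delta\ge\epsilon^2/(3\gamma)$. In particular, we may
assume that $D:=dL_1\Delta/(c\epsilon^2)\ge1/(3c)$, since otherwise no anchor is bad.

A round with a bad anchor returns only if its random point lies in $S$. Apply
Lemma~\ref{lem:escape} conditionally on the past, and sum over $j$. The probability of
returning a bad anchor is at most
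\[
\frac\Delta{\sigma f}\cdot8m^2\frac{dL_1}\gamma\chi e^{-\chi}
=\frac{8m^2}\sigma D\,\chi^4e^{-\chi}
\le\frac{3200\,m^2\delta^2}{\sigma D}
\le\frac{9600\,m^2c}{\sigma}\,\delta^2\le\delta .
\]
The first inequality uses $\chi^4e^{-\chi/3}\le(12/e)^4<400$ and
$e^{-\chi/3}\le\delta/D$.
\end{proof}

If nothing is known about the surrogate beyond Assumption~\ref{a2}, the escape can be
left to gradient steps.

\begin{cor}\label{cor:safe}
Modify P-SCA as follows. During a round, take the gradient step
$x_t-\eta\nabla U(x_t)$. Outside the rounds, take the SCA step if it lowers $U$ by at
least $\eta g^2/2$, and the gradient step otherwise. Then the conclusion of
Theorem~\ref{thm:main} holds under Assumptions~\ref{a1}--\ref{a3} alone, with
$c_{\max}=10^{-4}\sigma$.
\end{cor}

\begin{proof}
The gradient step is the SCA step of the quadratic surrogate with Hessian $I$, for
which $m=k=1$. Hence Lemmas~\ref{lem:descent} and~\ref{lem:escape} apply to it. Outside
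the rounds, the proof of the theorem uses only that each step lowers $U$ by at least
$\alpha$, and here each lowers it by at least $\eta g^2/2\ge\alpha$.
\end{proof}

\section{Conclusion and future directions}

Strong convexity and a matching gradient make SCA a descent method, but they allow the
surrogate to steer an open set of points into a saddle. A bounded Lipschitz surrogate
Hessian prevents this and restores the rate stated in~\cite{bedi}. We have not optimized
the dependence of $c_{\max}$ on the constants of the surrogate. Finding the best
dependence would help to decide when a well-chosen surrogate escapes faster than
gradient descent.

\appendix
\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

We find a direction in which $S$ is thin. Put
\[
T:=\Big\lceil\frac{2m\chi}{\eta\gamma}\Big\rceil\le\frac{3m\chi}{\eta\gamma}\le\tth,
\qquad R:=\frac{4m\chi g}\gamma .
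\]

\paragraph{Trajectories from $S$ stay near $z$.}
Let $x\in S$. Then $U(x)-U(z)\le gr+L_1r^2/2=3g^2/(2L_1)\le f$. Since $U$ never
increases under $\Phi$, the first $T$ steps from $x$ lower it by at most $2f$ in total.
For $t\le T$, Cauchy--Schwarz and Lemma~\ref{lem:descent} give
\[
\norm{\Phi^t(x)-x}^2\le T\sum_{i<T}\norm{\Phi^{i+1}(x)-\Phi^i(x)}^2
\le4m\eta Tf\le\tfrac34R^2 .
\]
As $r\le g/\gamma\le R/48$, it follows that $\Phi^t(x)\in\Ball_z(R)$ for all $t\le T$.

\paragraph{Near $z$ the step is almost affine.}
Let $H=\nabla^2U(z)$ and $J=I-\eta A(z)H$. We use the norm
$|w|:=(w^\top A(z)^{-1}w)^{1/2}$, which is within a factor $\sqrt m$ of $\norm w$, and
its operator norm. The matrix $J$ is self-adjoint for the corresponding inner product,
with Rayleigh quotient $1-\eta\,w^\top Hw/|w|^2$. This quotient is always at least
$1-cm\ge0$, and for some $w$ it is at least $1+\eta\gamma/m$. So $\lambda:=|J|$ is an
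eigenvalue of $J$, with an eigenvector $v$, and
\[
\lambda^T\ge(1+\eta\gamma/m)^T\ge e^{T\eta\gamma/(2m)}\ge e^\chi .
\]

For $x,y\in\Ball_z(R)$, write $w=x-y$ and $u=\nabla U(x)-\nabla U(y)$. By
Lemma~\ref{lem:metric},
\begin{equation}\label{eq:split}
\Phi(x)-\Phi(y)-Jw
=-\eta\Big[A(z)(u-Hw)+\big(A(x)-A(z)\big)u+\big(A(x)-A(y)\big)\nabla U(y)\Big].
\end{equation}
Here $\norm{u-Hw}\le L_2R\norm w$, $\norm u\le L_1\norm w$ and
$\norm{\nabla U(y)}\le g+L_1R\le2L_1R$. The bracket thus has Euclidean norm at most
$(mL_2+3\Lambda L_1)R\norm w=kL_2R\norm w$. Consequently
$|\Phi(x)-\Phi(y)-Jw|\le\beta|w|$ with $\beta:=m\eta kL_2R$. Equivalently,
\[
\Phi(x)-\Phi(y)=(J+E)(x-y)
\]
for a matrix $E$ of rank at most one, depending on $x$ and $y$, with $|E|\le\beta$.
By~\eqref{eq:par} and~\eqref{eq:const}, $\beta T\le12m^3k\sqrt c\le1/3$.

\paragraph{The set $S$ is thin in the direction $v$.}
Let $x,y\in S$ be such that $w=x-y$ is parallel to $v$. Both trajectories stay in
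$\Ball_z(R)$, so
\[
w':=\Phi^T(x)-\Phi^T(y)=(J+E_T)\cdots(J+E_1)\,w,\qquad|E_i|\le\beta .
\]
Multiply out the product. The term containing no $E_i$ is $\lambda^Tw$, and bounding
each of the others factor by factor gives
\begin{equation}\label{eq:product}
|w'-\lambda^Tw|\le\big((\lambda+\beta)^T-\lambda^T\big)|w|
\le(e^{\beta T}-1)\lambda^T|w|\le\tfrac12\lambda^T|w| .
\end{equation}
Hence $|w|\le2e^{-\chi}|w'|$. Since $\norm{w'}\le2R$, we get $\norm w\le4mRe^{-\chi}$.

Let $V$ be the $(d-1)$-dimensional volume of the central section of $\Ball_z(r)$
perpendicular to $v$ in the Euclidean sense, with $V=1$ if $d=1$. The set $S$ is
measurable because $\Phi$ is continuous, and Fubini's theorem gives
$\operatorname{vol}S\le4mRe^{-\chi}V$. The ball contains the two cones of height $r$
over this section, so its volume is at least $2rV/d$. The ratio of the two volumes is at
most $2md(R/r)e^{-\chi}$, and $R/r=4m\chi L_1/\gamma$. \qed

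\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $U$ be smooth, compactly supported, and equal to $(a^2-b^2)/2$ at all points $(a,b)$
of a neighborhood of $[-1,1]^2$. Assumptions~\ref{a1} and~\ref{a3} hold, with $L_1\ge1$.
Thus $\eta<1/n$, $r<1$ and $\gamma<1$, and the origin is a critical point that is not an
$\epsilon$-SOSP.

For $a\ne0$ put $\rho(a)=\frac12\min\{|a|,1\}^{n-1}$, and let $h(a,b)$ be the point of
$[-\rho(a),\rho(a)]$ nearest to $(n+1)b/a$. Put $h(0,b)=0$, and define
\[
A(y)=\begin{pmatrix}1&h(y)\\h(y)&1\end{pmatrix},\qquad
\tU(x;y)=U(y)+\nabla U(y)^\top(x-y)+\tfrac12(x-y)^\top A(y)^{-1}(x-y).
\]
Since $|h|\le\frac12$, we have $\frac23I\preceq\nabla^2\tU\preceq2I$.
Assumption~\ref{a2} holds, and $\Phi(y)=y-\eta A(y)\nabla U(y)$.

\paragraph{A trapping region.}
Let $W=\{(a,b):0<|a|\le1,\ 2(n+1)|b|\le|a|^n\}$. On $W$ we have $U>0$ and
$h=(n+1)b/a$, so
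\[
(a',b'):=\Phi(a,b)=\Big(\big(1-\eta+\tfrac{\eta h^2}{n+1}\big)a,\ (1-n\eta)b\Big).
\]
Then $(1-\eta)|a|\le|a'|\le|a|$, and $|b'|\le(1-\eta)^n|b|$ by Bernoulli's inequality.
Therefore $\Phi(W)\subseteq W$.

The first round starts at $t=0$ with the origin as its anchor. If its random point lies
in $W$, then $U(x_{\tth})>0=U(0)$, and the algorithm returns the origin. The part of $W$
with $|a|\le r/2$ lies in $\Ball_0(r)$ and has area $r^{n+1}/(2^n(n+1)^2)$. Dividing by
$\pi r^2$ gives the stated probability.

\paragraph{H\"older continuity.}
Let $n\ge2$. For fixed $b$, the function $h(\cdot,b)$ is continuous and piecewise
smooth. Its derivative is $-h/a$ or $\pm\rho'(a)$, so it is $(n/2)$-Lipschitz. For fixed
$a\ne0$,
\[
|h(a,b_1)-h(a,b_2)|\le\min\Big\{|a|^{n-1},\frac{(n+1)|b_1-b_2|}{|a|}\Big\}
\le\big((n+1)|b_1-b_2|\big)^{1-1/n},
\]
because a minimum is at most the geometric mean with weights $1/n$ and $1-1/n$. As $h$
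is bounded, it is H\"older continuous on $\R^2$ with exponent $1-1/n$. So is
$\nabla^2\tU(x;y)=A(y)^{-1}$, which is a Lipschitz function of
$h(y)\in[-\frac12,\frac12]$. \qed

\end{document}
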